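# Exact Transport Monte Carlo: Logarithmically Many Affine Maps for Posteriors with a Bounded Ratio to the Normal

Claude

*Autonomous unpublished manuscript*

**Abstract:** Transport Monte Carlo draws one reference vector, applies $K$ simple maps to it, and selects one image at random. We ask how large $K$ must be for the output to follow the posterior exactly. We use a normal reference in dimension $p\ge3$, affine maps, and general measurable weights. We construct one set of at most $M^C\log p$ maps, with $C$ absolute, that reproduces with zero error every posterior whose density is within a factor $M\ge2$ of the reference. No smoothness is needed, and an explicit iteration finds the weights at a geometric rate independent of $p$. The order $\log p$ is optimal for maps chosen before the target. It drops to a constant when the law of the posterior radius is regular, whereas increasing element-wise maps of a product reference can need $\exp(c\sqrt p)$ components for constant accuracy on such a target. For an arbitrary posterior density, we determine the number of maps needed for exactness, up to an absolute power and a factor $\log p$, by the size of a two-sided normal envelope. As an application, a well-conditioned logistic regression posterior with a normal prior and $n\gtrsim p^3$ is an exact random transport with a bounded number of maps.

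## 1 Introduction

Optimization-based posterior approximations produce independent samples, but usually leave a gap between the sampled distribution and the posterior. Transport maps and normalizing flows reduce this gap by making one map increasingly complicated (El Moselhy and Marzouk, 2012; Rezende and Mohamed, 2015). Their approximation rates depend on regularity. For example, Zech and Marzouk (2022) obtain dimension-independent rates for analytic densities whose coordinates have decaying influence.

Duan (2019) proposed another route, Transport Monte Carlo (TMC), which chooses at random among many location-scale maps. Related constructions were given by Domke and Sheldon (2019) and Argouarc'h et al. (2022). The hope was that a shallow model could close the gap while avoiding a curse of dimensionality. Duan's approximation theorems let the number of maps $K$ go to infinity in a fixed dimension. They do not say whether a finite $K$ can close the gap, or how $K$ must grow with the dimension.

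A recent literature selects among the images of a draw under a finite group, such as a central reflection (Pozza, Durante and Szabó, 2026) or several reflections (Chen and Tan, 2026). This improves the rate of the Laplace approximation. However, the mass of each orbit stays fixed, and the remaining error is exactly the error in those masses (Pozza, Zanella and Durante, 2027).

In this article, we show that the gap can be closed with very few maps. We change three ingredients of Duan's parameterization: the reference is normal, the maps may rotate, and the weights need not be logistic. For $p\ge3$, this gives three results.

(i) One fixed set of $O(\log p)$ maps is exact for all posteriors within a fixed factor of the reference, and this order is optimal. If one scalar marginal has bounded roughness, a bounded number of maps suffices.

(ii) For an arbitrary posterior density, the required number of maps is controlled from both sides by the number of normal densities in an envelope.

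(iii) Mixing the coordinates is essential. There are targets that need only a bounded number of affine maps for exactness, but $\exp(c\sqrt p)$ location-scale maps for constant accuracy.

The closest mathematical precedent is due to Grabowski, Máthé and Pikhurko (2022). Building on Lyons and Nazarov (2011), they use expansion to show that suitable bounded sets of equal volume that cover each other are measurably equidecomposable. The principle that expansion turns mutual covering into exact matching comes from that work, in which the dimension is fixed. Our contribution is a theory for densities on the whole normal space, with the sharp dependence on dimension for target-independent maps.

Section 2 sets up the problem and Section 3 gives the construction. Section 4 states the main theorems, Section 5 treats location-scale maps, and Section 6 gives the application. All proofs are in the supplementary materials.

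## 2 Exact Transport Monte Carlo

Throughout, $p\ge3$, $\Pi$ is a posterior density on $\mathbb R^p$, and $\gamma$ is the standard normal density. We use one symbol for a measure and its density, and write $T_\#\mu$ for a push-forward. Affine maps are invertible, and inequalities between densities hold almost everywhere. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 2.1 Random Transport with Affine Maps

Take maps $T_1,\dots,T_K$ and measurable weights $w_k(\theta)\ge0$ summing to one. Following Duan (2019), set

$$
\tilde\Pi(\beta)=\sum_{k=1}^K w_k(T_k\beta)\,\Pi(T_k\beta)\,|\det\nabla T_k|. \tag{1}
$$

This is the law of $T_k^{-1}\theta$ when $\theta\sim\Pi$ and $k$ is drawn with probability $w_k(\theta)$. The sampler draws $\beta\sim\gamma$ and returns $T_k\beta$ with probability $v_k(\beta)$ proportional to the $k$th term of (1). If $\tilde\Pi=\gamma$, Bayes' theorem shows that the output has law $\Pi$.

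We say that a set of maps *carries* $\mu$ to $\nu$ if some state-dependent random choice among them turns a draw from $\mu$ into a draw from $\nu$. The inverse maps then carry $\nu$ to $\mu$. When transports are composed, the numbers of maps at most multiply.

Let $K_\epsilon(\Pi)$ be the least number of affine maps carrying $\gamma$ to within total variation distance $\epsilon$ of $\Pi$. Markov kernels contract total variation. Hence, by reversal, this is also the least $K$ for which (1) can be within $\epsilon$ of $\gamma$.

### 2.2 Envelopes and the Radial Marginal

For $M\ge2$, let $\mathcal P_M$ be the class of probability densities with
$$\gamma/M\le\Pi\le M\gamma.$$
A standard normal prior with a bounded log-likelihood gives such a posterior, with $M$ depending only on the bound.

For a general $\Pi$, we define two envelope numbers. Both count affine maps $A_1,\dots,A_N$, with repetitions allowed. Let $N_\epsilon(\Pi)$ be the least $N$ with $\int(\Pi-\sum_k A_{k\#}\gamma)_+\le\epsilon$. This is the rejection constant of an equally weighted normal mixture that covers all but $\epsilon$ of the posterior. Let $N_*(\Pi)$, possibly infinite, be the least $N$ with

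$$
\Pi\le\sum_{k=1}^N A_{k\#}\gamma,\qquad \gamma\le\sum_{k=1}^N (A_k^{-1})_\#\Pi. \tag{2}
$$

We also use the polar coordinates
$$x=\sqrt p\,e^{u/\sqrt p}\,\omega,\qquad u\in\mathbb R,\quad\omega\in\mathbb S^{p-1}.$$
Under $\gamma$, the direction $\omega$ has the uniform law $\sigma$ and is independent of $u$, whose density we call $h$. The dilation $D_bx=e^{b/\sqrt p}x$ adds $b$ to $u$.

Let $F_\Pi$ be the density of $u$ under $\Pi$. For a locally Lipschitz function $F$, we measure roughness by
$$[F]=\sum_{j\in\mathbb Z}\operatorname*{ess\,sup}_{[j,j+1]}\,(|F|+|F'|).$$

## 3 Exact Transport Monte Carlo Algorithm

**Choosing the Maps:** We call
$$Pf(x)=\sum_{k=1}^K a_k(x)f(S_kx),\qquad a_k\ge0,\quad\sum_ka_k=1,$$
a *$\lambda$-mixing kernel* if it preserves $\gamma$ and $\|Pf\|\le\lambda\|f\|$ for every mean-zero $f\in L^2(\gamma)$. The same definition applies on $(\mathbb S^{p-1},\sigma)$.

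Theorem 1 builds such a kernel from a bounded number of orthogonal maps, one translation, and $O(\log p)$ dilations. We set $T_k=S_k^{-1}$. This stage does not use the posterior.

**Balancing the Weights:** Start from $w^0_k=a_k$. Given $w^t$, compute $f_t=\tilde\Pi_t/\gamma$ from (1), and update

$$
q_{kl}(\theta)=\frac{\{f_t(S_k\theta)-f_t(S_l\theta)\}_+}{2M},\qquad
w_k^{t+1}=w_k^t+\sum_l\big(w_l^ta_kq_{lk}-w_k^ta_lq_{kl}\big). \tag{3}
$$

Each $\theta$ compares its current reference point with a fresh proposal. If the proposal is less crowded, it may switch. Rules of this type are familiar in distributed load balancing (Berenbrink et al., 2007).

**Remark 1.** The normalizing constant $z$ is not needed. Suppose the prior is $\gamma$ and the likelihood lies in $[e^{-B},1]$, with $B\ge1$. Then $M=e^B/z$ and $\lambda=e^{-3B}/8$ satisfy the conditions of Theorem 2, and $z$ cancels from (3).

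## 4 Theoretic Study

The intuition is as follows. Rotations spread mass within each sphere, but cannot change the radius. A fixed translation changes $|x|^2$ by a random amount of order one, and so connects nearby spheres. Since $|x|^2$ fluctuates on the scale $\sqrt p$, about $\sqrt p$ thin shells remain to be connected. Dilations act on these shells as commuting shifts, and mixing $\sqrt p$ sites by commuting shifts takes about $\log p$ generators.

**Theorem 1.** *For $0<\lambda\le1/2$, there is a $\lambda$-mixing kernel on $(\mathbb R^p,\gamma)$ with at most $\lambda^{-C}\log p$ affine maps. There is also one on $(\mathbb S^{p-1},\sigma)$ with at most $\lambda^{-C}$ orthogonal maps.*

Once $\lambda$ is below a fixed threshold, adjusting the weights removes all of the error.

**Theorem 2.** *Let $\Pi\in\mathcal P_M$, and run (3) with a $\lambda$-mixing kernel, where $\lambda\le M^{-3/2}/8$. Then*
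$$\mathrm{KL}(\gamma\,\|\,\tilde\Pi_t)\le\Big(1-\frac1{20M^2}\Big)^t,$$
*and $w^t$ converges in $L^1(\Pi)$ to weights with $\tilde\Pi=\gamma$. Consequently, one set of at most $M^C\log p$ affine maps, depending only on $(p,M)$, carries $\gamma$ exactly to every $\Pi\in\mathcal P_M$.*

The divergence above is the TMC loss without its penalty term. The factor $\log p$ comes entirely from the radial marginal.

**Theorem 3.** *For $M\ge2$ and $L\ge1$, one set of at most $(ML)^C$ linear maps, depending only on $(p,M,L)$, carries $\gamma$ exactly to every $\Pi\in\mathcal P_M$ with $[F_\Pi]\le L$. If $\Pi\in\mathcal P_M$ and $\Pi/\gamma$ is $L'$-Lipschitz, then $[F_\Pi]\le C(M+L')$.*

Without a roughness bound, the logarithm is necessary, even for constant accuracy.

**Theorem 4.** *Let $T_1,\dots,T_K$ be diffeomorphisms of $\mathbb R^p$ with constant Jacobian determinants, where $1\le K\le c\log p$. There is a smooth $\Pi\in\mathcal P_2$ whose total variation distance from every law to which these maps carry $\gamma$ is at least $0.03$.*

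Thus, for each fixed $M$, the smallest set of affine maps serving all of $\mathcal P_M$ has size $\Theta(\log p)$. The order is the same for error $0.01$ and for error zero.

We now let the maps depend on the target, and drop all assumptions on its density.

**Theorem 5.** *For every probability density $\Pi$ on $\mathbb R^p$,*
$$N_*\le K_0\le(2N_*)^C\log p.$$
*For $\epsilon,\delta\in(0,1/2]$,*
$$N_\epsilon\le K_\epsilon,\qquad K_{\epsilon+\delta}\le C\delta^{-4}N_\epsilon\log(2N_\epsilon).$$

In particular, a finite exact transport exists if and only if (2) holds for some finite list. This covers every density lying between positive multiples of two normal densities. At fixed accuracy, the comparison with the rejection constant is nearly linear and does not involve the dimension.

## 5 Comparison with Location-Scale Transport

One might suspect that general weights make the choice of maps unimportant. The next result shows otherwise. It covers Duan's uniform reference and location-scale maps, with any weights.

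**Theorem 6.** *For each $p$, there is $\Pi\in\mathcal P_2$ such that $\Pi/\gamma$ is $2$-Lipschitz and the following holds. Let the reference have independent coordinates with continuous distribution functions. Let each of $K$ maps act element-wise by strictly increasing functions. If these maps carry the reference to within total variation distance $0.03$ of $\Pi$, then $K\ge c\exp(c\sqrt p)$.*

Here the reference and the maps may be chosen with knowledge of $\Pi$. By Theorem 3, the same target is reproduced exactly by an absolute constant number of linear maps of a normal draw.

## 6 Application: Exact Correction of the Laplace Approximation

Standardize a posterior by its mode and the Hessian there. Then $\Pi\propto e^{-V}$, where we assume $V\in C^2$, $V(0)=0$ and $\nabla V(0)=0$. Suppose that, for some $0<a\le1\le b$ and $\tau>0$,

$$
aI\preceq\nabla^2V(x)\preceq bI,\qquad\|\nabla^2V(x)-I\|_{\rm op}\le\tau|x|\qquad\text{for all }x. \tag{4}
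$$

The ratio $\Pi/\gamma$ may be unbounded, and may approach zero in the tails.

**Theorem 7.** *There are $c_b,C_b>0$, depending only on $b$, such that (4) and*
$$\tau^2p\{p^2+\log(2/a)\}\le c_b$$
*imply $K_0(\Pi)\le C_b$. The maps depend only on $(p,a,b)$.*

Consider logistic regression with a standard normal prior and predictors $x_1,\dots,x_n$. Let $H$ be the Hessian of the negative log-posterior at its mode. Assume that, for some $\kappa\ge1$,
$$\sup_{|v|=1}\frac1n\sum_i|x_i^{\rm T}v|^3\le\kappa,\qquad H\succeq\frac n\kappa I.$$
The second and third derivatives of $\log(1+e^t)$ are bounded by one. By Hölder's inequality, the Hessian is therefore $\kappa n$-Lipschitz and lies between $I$ and $2\kappa nI$. Hence (4) holds with
$$a=(2\kappa n)^{-1},\qquad b=2\kappa^2,\qquad\tau=\kappa^{5/2}n^{-1/2}.$$

It follows that, once $n\ge C_\kappa p^3$, the posterior is **exactly** a random transport of one normal draw, with a number of affine maps bounded in terms of $\kappa$ alone. Given $(n,p,\kappa)$, the maps use the data only through the mode and $H$. For comparison, the total variation bound recorded by Pozza, Zanella and Durante (2027) for their corrections is of order $p^3/n$, up to logarithms and under their regularity conditions.

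## 7 Discussion

A shallow random transport can be exact, and for targets comparable to a normal its width grows at most logarithmically with the dimension. The mechanism is expansion: a few maps connect every set to a much larger one, which leaves room to balance the weights.

These results concern representation and optimization over functions. The absolute constants are large. Evaluating $w^t$ by direct recursion can take $K^{O(t)}$ density evaluations, and we claim no running-time advantage over rejection sampling. Open questions include a compact parameterization of the weights, the best power of $M$, and whether the factor $\log p$ in Theorem 5 can be reduced for maps tailored to one target.

# Supplementary Materials

## Preliminaries

The radial density satisfies
$$(\log h)'(u)=\sqrt p\,(1-e^{2u/\sqrt p}).$$
Uniformly in $p\ge3$, this is bounded on $[-2,2]$, at least $1$ for $u\le-1$, and at most $-2$ for $u\ge1$. Thus $h$ is unimodal with mode zero, and

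$$
c\le h\le C\ \text{ on }[-2,2],\qquad h(u)\le Ce^{-|u|-u_+},\qquad|h'(u)|\le2|u|e^{2u_+/\sqrt p}h(u). \tag{5}
$$

In particular, $[h]\le C$.

We use three published facts. For a continuous unitary representation of a compact group $G$, let $P_G$ denote the projection onto the invariant vectors.

**(F1)** Each symmetric group $G$ has a subset $\Sigma$ of size at most $C$ such that $\|f-P_Gf\|\le C\max_{s\in\Sigma}\|sf-f\|$ in every unitary representation. This is the spectral form of Theorem 3 of Kassabov (2007).

**(F2)** The same holds for $G=SO(3)$. Lubotzky, Phillips and Sarnak (1986) give a finite set of rotations with a spectral gap on $L^2(\mathbb S^2)$, and that space contains every irreducible representation of $SO(3)$.

**(F3)** For an absolute $d_0$, there is a $d_0$-regular multigraph on any number of vertices whose transition matrix has norm at most $1/2$ on mean-zero vectors. One takes a fixed power of a lazy bounded-degree expander (Hoory, Linial and Wigderson, 2006).

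## Proof of Theorem 1

**a) The sphere.** We find $\mathcal R\subset O(p)$, of size at most $C$, such that

$$
\operatorname{Var}_\sigma f\le C\sum_{R\in\mathcal R}\|f\circ R-f\|^2. \tag{6}
$$

Form $q=\lfloor p/3\rfloor$ disjoint triples of coordinates. Let $\mathcal R$ contain:

- the permutations from (F1);
- the rotations from (F2), each acting identically on all triples;
- a sign change of one coordinate, and a sign change of $\lfloor p/2\rfloor$ coordinates.

Put $\ell(R)=\|f\circ R-f\|$ and $\eta=\max_{\mathcal R}\ell$. The function $\ell$ is subadditive. By (F1) and (F2), $\ell\le C\eta$ on all permutations and on the diagonal copy of $SO(3)$.

Every set of coordinates of even size is the symmetric difference of two sets of size $\lfloor p/2\rfloor$. So every sign change is a product of at most three permutation conjugates of our two sign changes. Hence $\ell\le C\eta$ on the group $W$ of signed permutations, and $\|f-P_Wf\|\le C\eta$.

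Let the torus $\mathbb T^q$ rotate the first two coordinates of each triple by separate angles. For $\varepsilon\in\{\pm1\}^q$, the element $(\varepsilon_1t,\dots,\varepsilon_qt)$ is a sign conjugate of a diagonal rotation, so $\ell\le C\eta$ there. Averaging over uniform $(\varepsilon,t)$ multiplies the Fourier component $n\in\mathbb Z^q$ by $\Pr(\varepsilon^{\rm T}n=0)$. This is at most $1/2$ for $n\ne0$. Therefore $\|f-P_{\mathbb T^q}f\|\le C\eta$, and
$$\|f-\mathcal Qf\|\le C\eta,\qquad\mathcal Q=P_WP_{\mathbb T^q}P_W.$$

It remains to give $\mathcal Q$ a uniform gap. We use the coupling of squared coordinates known from Kac's walk and its parallel version (Pillai and Smith, 2017; Lu et al., 2024).

The operator $\mathcal Q$ is self-adjoint and preserves polynomials of bounded degree, so it has a basis of polynomial eigenfunctions. An eigenfunction with eigenvalue $\rho\neq0$ is $W$-invariant. It is therefore a polynomial $G$ of the point $y=(x_1^2,\dots,x_p^2)$ in the simplex, and
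$$\rho\,G(y)=\mathbb E\,G(\Lambda y).$$
Here the random linear map $\Lambda$ permutes the coordinates uniformly. It then replaces each of $q$ pairs $(y_i,y_j)$ by $(y_i+y_j)(\cos^2\phi,\sin^2\phi)$, with independent uniform angles.

If $\sum_i\zeta_i=0$, a uniformly chosen pair has $\mathbb E\zeta_i\zeta_j\le0$. Also $\mathbb E(\cos^4\phi+\sin^4\phi)=3/4$. Hence
$$\mathbb E|\Lambda\zeta|^2\le\Big(1-\frac q{2p}\Big)|\zeta|^2\le0.9|\zeta|^2.$$
Comparing Lipschitz constants gives $|\rho|\le\sqrt{0.9}$ for nonconstant $G$. This proves (6).

**b) Thin shells.** For an affine $T$, define
$$c_T(x)=\min\{\gamma(x),\gamma(Tx)|\det\nabla T|\},\qquad\mathcal E_T(f)=\int\{f(Tx)-f(x)\}^2c_T(x)\,dx.$$
Then $\mathcal E_T(f)\le4\|f\|^2$. For a radial function $g=g(u)$,
$$\mathcal E_{D_b}(g)=\int\{g(u+b)-g(u)\}^2\min\{h(u),h(u+b)\}\,du.$$

Divide $\mathcal I=[-2,2)$ into $n=\lceil1408\sqrt p\rceil$ equal cells, and let $\bar g$ be the cell-wise Lebesgue average of $g$. On $\mathcal I$, the variable $s=|x|^2$ lies in $[p/11,11p]$, and $ds/du=2s/\sqrt p$. So $s$ varies by at most $1/16$ within a cell.

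Let $Zx=x+e_1/4$, so that $s'=|Zx|^2=s+x_1/2+1/16$. When $s$ and $s'$ lie in the same cell, $|x_1|\le1/4$ and $c_Z\ge c\gamma$. Given $s$, the density of $x_1$ is
$$\frac{\Gamma(p/2)}{\sqrt{\pi s}\,\Gamma\{(p-1)/2\}}\Big(1-\frac{x_1^2}s\Big)^{(p-3)/2},$$
which is at least $c$ in this range.

Thus, under $c_Z(x)dx$, the pair $(u(x),u(Zx))$ has density at least $cn$ on $J\times J$ for every cell $J$. It follows that

$$
\int_{\mathcal I}(g-\bar g)^2du=\frac n8\sum_J\iint_{J\times J}\{g(u)-g(u')\}^2du\,du'\le C\mathcal E_Z(g). \tag{7}
$$

**c) Connecting the shells.** We use random shifts, as in Alon and Roichman (1994). Let $m=\lceil8\log n\rceil$. By Hoeffding's inequality and a union bound, there are $b_1,\dots,b_m\in(4/n)\{0,\dots,n-1\}$ with
$$\frac1m\sum_i\cos(\pi kb_i/2)\le\frac12,\qquad k=1,\dots,n-1.$$

Subtract a constant so that $\int_{\mathcal I}g\,du=0$. With $\oplus$ denoting cyclic addition on $\mathcal I$, Parseval's identity gives
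$$\int_{\mathcal I}\bar g^2du\le\frac1m\sum_i\int_{\mathcal I}\{\bar g(u\oplus b_i)-\bar g(u)\}^2du.$$
At each point, the cyclic shift is a shift by $b_i$ or by $b_i-4$. Using (5) and (7),

$$
\int_{\mathcal I}g^2du\le C\mathcal E_Z(g)+\frac Cm\sum_i\{\mathcal E_{D_{b_i}}(g)+\mathcal E_{D_{b_i-4}}(g)\}. \tag{8}
$$

For $u\ge2$ we have $h(u)\le e^{-1}h(u-1)$. Hence, in $L^2(h)$,
$$\|g1_{u\ge2}\|\le\mathcal E_{D_1}(g)^{1/2}+e^{-1/2}\big(\|g1_{u\ge2}\|+\|g1_{\mathcal I}\|\big).$$
The left tail is handled in the same way. So $\operatorname{Var}_\gamma g$ is at most a constant times the sum of $\mathcal E_{D_1}(g)$ and the right side of (8).

For a general $f\in L^2(\gamma)$, let $g$ be its spherical average. By (6),
$$\|f-g\|^2\le C\sum_{R\in\mathcal R}\mathcal E_R(f).$$
Moreover, $\mathcal E_T(g)\le2\mathcal E_T(f)+8\|f-g\|^2$ for every $T$. Let the list $\mathcal S$ contain the $2m$ dilations in (8), together with $m$ copies of each of $Z$, $D_1$ and the elements of $\mathcal R$. Its length $d$ is at most $C\log p$, and

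$$
\operatorname{Var}_\gamma f\le\frac Cd\sum_{T\in\mathcal S}\mathcal E_T(f). \tag{9}
$$

**d) Amplification.** Define the Metropolis kernel
$$P_Tf=f+\frac{c_T}{4\gamma}(f\circ T-f)+\frac{c_{T^{-1}}}{4\gamma}(f\circ T^{-1}-f).$$
It uses three maps, is self-adjoint, and satisfies $\langle f,(I-P_T)f\rangle=\mathcal E_T(f)/4$. Thus $0\preceq P_T\preceq I$. By (9), the average of these $d$ kernels has norm at most $1-c$ on the space $\mathcal H$ of mean-zero functions.

To pay for $d$ only once, we choose successive kernels along an expander, using the decomposition of Rozenman and Vadhan (2005). On $\mathcal H^d$, let $\mathbf A$ be the block-diagonal operator with blocks $P_T$. Let $\mathbf J$ average the coordinates, and let $\mathbf G$ be the transition matrix from (F3). Then $\mathbf G=(\mathbf J+\mathbf B)/2$ with $\|\mathbf B\|\le1$, so
$$\|\mathbf{GAG}\|\le\tfrac14\|\mathbf{JAJ}\|+\tfrac34\le1-c/4.$$

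Put $\iota f=d^{-1/2}(f,\dots,f)$ and $P=\iota^*(\mathbf{GAG})^t\iota$. This is an average of at most $d\,d_0^{2t}$ products of $t$ Metropolis kernels. It preserves $\gamma$ and uses at most $d(3d_0^2)^t$ maps. Taking $t=\lceil C\log(1/\lambda)\rceil$ proves the first claim. Starting from (6) instead of (9) proves the second. ∎

## Proof of Theorem 2

Fix $t$ and write $f=f_t$. Draw $\theta\sim\Pi$. Given $\theta$, draw $k\sim w^t(\theta)$ and $l\sim a(\theta)$ independently. Then $X=S_k\theta$ and $Y=S_l\theta$ have densities $f$ and $f_0$ relative to $\gamma$. Since $P$ preserves $\gamma$, we have $1/M\le f_0\le M$.

Put
$$\Delta=\{f(X)-f(Y)\}_+,\qquad Q=\mathbb E\Delta^2,\qquad e_t=\|f-1\|^2.$$

**a) Descent.** Update (3) replaces $X$ by $Y$ with probability $q=\Delta/(2M)$. Hence $f_{t+1}=f+i-o$, where
$$i(y)=f_0(y)\,\mathbb E(q\mid Y=y),\qquad o(x)=f(x)\,\mathbb E(q\mid X=x).$$
If $1/M\le f\le M$, then $q\le1/2$, $i\le(M-f)/2$ and $o\le(f-1/M)/2$. By induction, the weights are valid and $1/M\le f_t\le M$ for all $t$.

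We have $\langle f,i-o\rangle=-Q/(2M)$. By Jensen's inequality, $\|i\|^2$ and $\|o\|^2$ are each at most $Q/(4M)$. Since $i,o\ge0$ and $\int(i-o)d\gamma=0$,

$$
e_{t+1}\le e_t-\frac Q{2M}. \tag{10}
$$

**b) The excess.** Let $A=\|(f-1)_+\|$. Jensen's inequality gives
$$\mathbb E(\Delta\mid\theta,k)\ge\{f(X)-1\}_+-|Pf(\theta)-1|.$$
The first term on the right has second moment at least $A^2$. The second has second moment at most $M\lambda^2e_t$. Therefore

$$
A^2\le2Q+2M\lambda^2e_t\le2Q+\frac{e_t}{32M^2}. \tag{11}
$$

**c) The deficit.** Let $g=(1-f)_+$, $B=\|g\|$ and $\bar g=\int g\,d\gamma$. Then $\bar g=\int(f-1)_+d\gamma\le A$.

Since $\Delta\ge g(Y)-g(X)$ and $2g(Y)\Delta\le g(Y)^2+\Delta^2$,
$$Q\ge\mathbb Eg(Y)^2-2\,\mathbb E\{g(X)\,Pg(\theta)\}.$$
Here $\mathbb Eg(Y)^2\ge B^2/M$. Because $f\le1$ wherever $g>0$, we also have $\mathbb Eg(X)\le\bar g$ and $\mathbb Eg(X)^2\le B^2$. Writing $Pg=\bar g+(Pg-\bar g)$ gives
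$$\mathbb E\{g(X)\,Pg(\theta)\}\le A^2+\sqrt M\lambda B^2.$$
Thus $Q\ge3B^2/(4M)-2A^2$.

**d) Conclusion.** Since $e_t=A^2+B^2$, this and (11) give
$$\frac{3e_t}{4M}\le Q+3A^2\le7Q+\frac{3e_t}{64M}.$$
So $Q\ge e_t/(10M)$, and (10) yields $e_{t+1}\le\{1-1/(20M^2)\}e_t$.

For mean-zero $\varphi$, we have $\langle\varphi,f_0-1\rangle=\int P\varphi\,d\Pi\le\sqrt M\lambda\|\varphi\|$. Hence $e_0\le M\lambda^2\le1/M$. The stated rate follows from
$$\mathrm{KL}(\gamma\|\tilde\Pi_t)\le\int\Big(\frac1f-1\Big)d\gamma=\int\frac{(f-1)^2}f\,d\gamma\le Me_t.$$

Finally, (10) gives $Q\le2Me_t$, so
$$\int\sum_k|w_k^{t+1}-w_k^t|\,d\Pi\le2\mathbb Eq\le\sqrt{2e_t/M}.$$
This is summable, so the weights converge in $L^1(\Pi)$. Formula (1) is continuous in that norm, and the limit has $\tilde\Pi=\gamma$. Theorem 1 supplies the number of maps. ∎

This proof uses only the defining properties of a mixing kernel, so it also holds on $(\mathbb S^{p-1},\sigma)$.

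## Proof of Theorem 3

We carry $\Pi$ to $\gamma$, and then reverse the transport.

**a) The direction.** Given $u$, the density of $\omega$ relative to $\sigma$ lies in $[M^{-2},M^2]$. Apply the spherical versions of Theorems 1 and 2 on every sphere, with the same $M^C$ orthogonal maps. The iterates are jointly measurable, and their increments are summable uniformly in $u$. So the limiting weights are measurable. Now $\omega$ is uniform and independent of $u\sim F=F_\Pi$.

**b) A bounded radial flow.** Put $G=F-h$. We find seven shifts $b$, independent of $F$, and functions $\varphi_b$ such that

$$
G(u)=\sum_b\{\varphi_b(u)-\varphi_b(u-b)\},\qquad|\varphi_b(u)|\le B\min\{h(u),h(u+b)\}, \tag{12}
$$

where $B=C(M+L)$.

The periodization $G^\circ(u)=\sum_{j\in\mathbb Z}G(u+j)$ has mean zero. Both it and its derivative are bounded by $L+C$. The function $G_1=G-G^\circ1_{[0,1)}$ has zero periodization, and $|G_1|\le C(M+L)h$. Set
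$$\varphi_1(u)=\sum_{j\ge0}G_1(u-j)=-\sum_{j\ge1}G_1(u+j).$$
Then $\varphi_1(u)-\varphi_1(u-1)=G_1(u)$. The bound in (12) follows from the geometric decay of $h$: use the first sum for $u\le-1$, the second for $u\ge0$, and (5) in between.

For $G^\circ$, we use the three-shift device of Meisters and Schmidt (1972). For $\alpha\in(0,1)^3$ and integers $n\ne0$, let
$$z_{nj}=1-e^{-2\pi in\alpha_j},\qquad\Lambda_n=\sum_{j=1}^3|z_{nj}|^2.$$
For uniform $\alpha$, the expectation of $1/\Lambda_n$ does not depend on $n$. It is finite because $|x|^{-2}$ is locally integrable in $\mathbb R^3$. Fix, once and for all, an $\alpha$ with $\sum_{n\ne0}n^{-2}\Lambda_n^{-1}<\infty$.

Let $\psi_j$ be the mean-zero periodic function with Fourier coefficients $\widehat{G^\circ}(n)\overline{z_{nj}}/\Lambda_n$. It is real, and
$$G^\circ(u)=\sum_{j=1}^3\{\psi_j(u)-\psi_j(u-\alpha_j)\}.$$
By Cauchy–Schwarz and Parseval,
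$$\|\psi_j\|_\infty\le\sum_{n\neq0}|\widehat{G^\circ}(n)|\Lambda_n^{-1/2}\le C\|(G^\circ)'\|_{L^2[0,1]}\le CL.$$
Taking $\varphi_{\alpha_j}=\psi_j1_{[0,1-\alpha_j)}$ and $\varphi_{\alpha_j-1}=\psi_j1_{[1-\alpha_j,1)}$ completes (12).

**c) From the flow to a transport.** Let $N=\lceil14BM\rceil$ and $F_i=F-iG/N$ for $0\le i\le N$. Then $F_i\ge h/M$. At step $i$, for each $b$, move from $u$ to $u+b$ or to $u-b$ with respective probabilities
$$\frac{\varphi_b(u)_+}{NF_i(u)},\qquad\frac{\varphi_b(u-b)_-}{NF_i(u)},$$
and otherwise stay. By (12), the fourteen probabilities sum to at most one, and the new density is $F_{i+1}$.

After $N$ steps the density is $h$. The total shift has the form $n_0+\sum_jn_j\alpha_j$, with integers of absolute value at most $N$. So at most $(2N+1)^4$ dilations are used. Together with a), this gives $(ML)^C$ maps.

Finally, suppose $\Pi/\gamma$ is $L'$-Lipschitz. Then $F/h$ is its spherical average, so $|F'|\le L'e^{u/\sqrt p}h+M|h'|$. Now (5) gives $[F]\le C(M+L')$. ∎

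## Proof of Theorem 4

Taking $c$ small forces $p$ to be large. Put $s(x)=|x|^2/2$, $J_k=|\det\nabla T_k|$ and $R=\log(300K)$.

By Dirichlet's simultaneous approximation theorem, there is an integer $1\le j\le1000^K$ such that, for $\xi=10j/\sqrt p$, every $\xi\log J_k$ is within $2\pi/1000$ of $2\pi\mathbb Z$. For small $c$, we also have $\xi R\le0.01$.

Since $|\mathbb E_\gamma e^{its}|=(1+t^2)^{-p/4}$, this modulus is at most $0.01$ for $t=\xi$ and $t=2\xi$. Let $\psi=\cos(\xi s)$ and
$$\Pi=\gamma\,\{1+(\psi-\mathbb E_\gamma\psi)/3\}\in\mathcal P_2.$$
Then $\mathbb E_\Pi\psi-\mathbb E_\gamma\psi=\operatorname{Var}_\gamma(\psi)/3\ge0.16$.

Suppose a selection rule outputs $\theta=T_{k^*}\beta$ with total variation error $\epsilon$. Define
$$\ell_k(\beta)=\log J_k-s(T_k\beta)+s(\beta),$$
so that $e^{\ell_k}\gamma=(T_k^{-1})_\#\gamma$.

Markov's inequality gives $\Pr(\ell_{k^*}>R)\le Ke^{-R}$. If $\ell_{k^*}<-R$, then $\theta$ lies in $\bigcup_kT_k\{\ell_k<-R\}$, which has $\gamma$-measure at most $Ke^{-R}$. So this event has probability at most $2Ke^{-R}+\epsilon$.

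Outside an event of probability $0.01+\epsilon$, we therefore have $|\ell_{k^*}|\le R$, and hence $|\psi(\theta)-\psi(\beta)|\le0.02$. Consequently
$$0.16-2\epsilon\le0.02+2(0.01+\epsilon),$$
which gives $\epsilon\ge0.03$. ∎

## Proof of Theorem 5

**a) Lower bounds.** The output of a sampler is dominated by $\sum_kT_{k\#}\gamma$. This gives $N_\epsilon\le K_\epsilon$. For an exact transport it gives the first inequality in (2), and (1) gives the second.

**b) Exact upper bound.** Suppose (2) holds, and put $\gamma_k=A_{k\#}\gamma$. Split $\Pi$ into the parts
$$\Pi_k=\frac{\min(\Pi,\gamma_k)}N+\frac{r\gamma_k}{\sum_l\gamma_l},\qquad r=\Pi-\frac1N\sum_l\min(\Pi,\gamma_l).$$
The maps $A_k^{-1}$ carry $\Pi$ to $\Pi^*=\sum_k(A_k^{-1})_\#\Pi_k$.

Since $\Pi_k\le(1+1/N)\gamma_k$, we have $\Pi^*\le(N+1)\gamma$. Also,
$$\Pi^*\ge\frac1N\sum_k\min\{(A_k^{-1})_\#\Pi,\gamma\}\ge\frac\gamma N.$$
Apply Theorem 2 to $\Pi^*\in\mathcal P_{N+1}$ and compose.

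**c) Approximate upper bound.** Take an envelope of size $N=N_\epsilon$. The parts $\gamma_k\min(1,\Pi/\sum_l\gamma_l)$ sum to at most $\Pi$ and have total mass at least $1-\epsilon$. Pull each back by $A_k^{-1}$, so that it is dominated by $\gamma$. Discarding the region $|u|>\log(N/\delta)$ loses at most $C\delta$ in total, by (5).

Slice the rest into shells $j\delta\le u<(j+1)\delta$, and dilate each slice into $\mathbb X=[0,\delta)\times\mathbb S^{p-1}$. There are at most $CN\delta^{-1}\log(N/\delta)$ slices. Relative to the uniform probability on $\mathbb X$, slice $i$ has a density $g_i\le C\delta$ and a mass $m_i$. The total $m=\sum_im_i$ lies in $[1-\epsilon-C\delta,1]$.

The group $(\mathbb R/\delta\mathbb Z)\times O(p)$ acts transitively on $\mathbb X$, and each element is implemented by at most two affine maps. Split each slice equally among $\lceil1/\delta\rceil$ independent Haar-random elements. At every point, the resulting total density $G$ has mean $m$ and variance at most
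$$\delta\sum_i\int g_i^2\le C\delta^2.$$
So some choice of elements has $\|G-m\|_1\le C\delta$.

Finally, apply $D_{j\delta}$ with probability $\int_{j\delta}^{(j+1)\delta}h$ for $|j\delta|\le\log(1/\delta)$, assigning the remaining probability to $j=0$. By (5) and $\int|h'|\le C$, this carries the uniform law on $\mathbb X$ to within $C\delta$ of $\gamma$. Send all discarded mass through one arbitrary map.

The final density satisfies
$$\int(\gamma-\tilde\Pi)_+\le1-m+C\delta\le\epsilon+C\delta.$$
The number of maps is at most $CN\delta^{-3}\log(N/\delta)\log(1/\delta)\le C\delta^{-4}N\log(2N)$. Rescaling $\delta$ by a constant finishes the proof. ∎

## Proof of Theorem 6

We may assume $p$ is large. Let $r=\lfloor p/2\rfloor$, and let $\Phi$ be the standard normal distribution function, applied element-wise. Define
$$S(U)=\frac{12}{\sqrt r}\sum_{i=1}^rU_{2i-1}U_{2i},\qquad\psi(\theta)=\sin S\{\Phi(\theta)-\tfrac12\},\qquad\Pi=\gamma\,(1+\psi/2).$$
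By symmetry, $\mathbb E_\gamma\psi=0$, so $\Pi\in\mathcal P_2$. Differentiation gives $|\nabla\psi|\le4$. By the central limit theorem, $\mathbb E_\Pi\psi\to(1-e^{-2})/4>0.2$.

Let $F_j$ be the distribution function of $\beta_j$, and let $\nu_k$ be the law of $T_k\beta$. Let $\delta_{kj}$ be the total variation distance between the $j$th marginal of $\nu_k$ and the standard normal. Put $R=\sqrt r/360$, and call $k$ *far* if $\sum_j\delta_{kj}^2>R$. Write $\epsilon\le0.03$ for the error of the sampler.

**a) Far maps.** For a far $k$, the Hellinger affinity between $\nu_k$ and $\gamma$ is at most $\prod_j(1-\delta_{kj}^2)^{1/2}\le e^{-R/2}$. So some set $B_k$ satisfies
$$\nu_k(B_k^c)+\gamma(B_k)\le e^{-R/2}.$$
If $k$ is selected, then either $T_k\beta\notin B_k$ or the output lies in $B_k$. Hence a far map is selected with probability at most $2Ke^{-R/2}+\epsilon$.

**b) The other maps.** Fix a $k$ that is not far. Put $U_j=F_j(\beta_j)-1/2$ and $U'_j=\Phi\{(T_k\beta)_j\}-1/2$. The $U_j$ are independent uniform variables on $[-1/2,1/2]$, and monotonicity gives $|U_j'-U_j|\le\delta_{kj}$.

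The variables $Z_i=U'_{2i-1}U'_{2i}-U_{2i-1}U_{2i}$ are independent, with
$$|Z_i|\le\tfrac12(\delta_{k,2i-1}+\delta_{k,2i}),\qquad|\mathbb EZ_i|\le\delta_{k,2i-1}\delta_{k,2i}.$$
Hoeffding's inequality gives $\Pr(|\sum_iZ_i|>3R/2)\le2e^{-R}$. Off this event, $|S(U')-S(U)|\le0.05$.

Since $\mathbb E\sin S(U)=0$, combining a) and b) gives
$$0.2-2\epsilon\le0.05+2(4Ke^{-R/2}+\epsilon).$$
Therefore $K\ge0.03\,e^{R/2}/8$. ∎

## Proof of Theorem 7

Set
$$B=\max\{16,2\log(2b)\},\qquad r_0=\sqrt{Bp},\qquad r_1=\frac1{2\tau}.$$
For small $c_b$, we have $\tau(2r_0)^3\le1$ and $12p\tau^2\log(2/a)\le1$. In particular, $2r_0\le r_1$. Taylor's theorem gives

$$
\big|V-\tfrac12|x|^2\big|\le\tfrac16\tau|x|^3,\qquad\big|x^{\rm T}\nabla V-|x|^2\big|\le\tfrac12\tau|x|^3. \tag{13}
$$

**a) Four comparisons.** Let $g=(2\pi)^{-p/2}e^{-V}$. Let $A_1,\dots,A_4$ multiply by $1$, $2$, $\sqrt{2/a}$ and $(2b)^{-1/2}$, respectively, and put $\gamma_k=A_{k\#}\gamma$.

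1. For $|x|\le2r_0$, (13) gives $\gamma/2\le g\le2\gamma$.
2. For $r_0\le|x|\le2r_1$, we have $V\ge|x|^2/3$, so $g\le\gamma_2$.
3. For $|x|\ge r_1$, convexity gives $V\ge1/(12\tau^2)$, and also $V\ge a|x|^2/2$. Averaging these two bounds gives $g\le\gamma_3$.
4. For $|x|\ge r_0/\sqrt{2b}$, the bound $V\le b|x|^2/2$ gives $g\ge\gamma_4$.

The first three comparisons imply $1/4\le\int g\le4$.

**b) Reduction to a bounded ratio.** Let $u_i$ correspond to the radius $r_i$, and put $\chi_i=\min\{1,(u-u_i)_+\}$. This cutoff vanishes for $|x|\le r_i$ and equals one for $|x|\ge2r_i$.

Let $\Pi_4=A_{4\#}(\chi_0\gamma)/8$, which is at most $\Pi/2$. Obtain $\Pi_1,\Pi_2,\Pi_3$ by multiplying $\Pi-\Pi_4$ by $1-\chi_0$, $\chi_0-\chi_1$ and $\chi_1$, respectively. Four maps carry $\Pi$ to
$$\Pi^*=\sum_{k=1}^4(A_k^{-1})_\#\Pi_k.$$
By a),
$$\frac{(1-\chi_0)\gamma}{16}+\frac{\chi_0\gamma}8\le\Pi^*\le\Big(8+4+4+\frac18\Big)\gamma.$$
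Thus $\Pi^*\in\mathcal P_{17}$.

**c) Radial regularity.** Shifting a function, or multiplying it by a cutoff $\chi_i$, at most doubles $[\,\cdot\,]$. So $[F_{\Pi^*}]\le C([F_\Pi]+[h])$, and it suffices to bound $[F_\Pi]$.

The joint density $J(u,\omega)$ under $\Pi$ is proportional to $|x|^pe^{-V}$. Hence
$$\partial_u\log J=(p-x^{\rm T}\nabla V)/\sqrt p.$$

For $u\le u_0$, we have $J\le8h$, and (13) gives $|\partial_u\log J-(\log h)'|\le1$. So $J+|\partial_uJ|\le16(h+|h'|)$.

For $u\ge u_0$, convexity along rays gives $15p\le x^{\rm T}\nabla V\le b|x|^2$. Therefore
$$14\sqrt p\le-\partial_u\log J\le bB\sqrt p\,e^{2(u-u_0)/\sqrt p}.$$
It follows that
$$J+|\partial_uJ|\le C_b\sqrt p\,h(u_0)\,e^{-(u-u_0)}.$$
Since $u_0=\tfrac12\sqrt p\log B\ge\sqrt p$, (5) gives $\sqrt p\,h(u_0)\le C$.

Integrating over $\omega$ yields $[F_\Pi]\le C_b$. Apply Theorem 3 to $\Pi^*$ and compose with the four dilations. ∎
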